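\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\M}{\mathcal{M}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}

\title{Rapid mixing for the hardcore Glauber dynamics in bounded-treewidth graphs, one vertex at a time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Eppstein and Frishberg that, for every fixed $\lambda>0$, the hardcore Glauber dynamics mixes in time $n^{O(t)}$ on $n$-vertex graphs of treewidth~$t$ and arbitrary degree. The proof rests on one observation, a consequence of the triangle inequality: the Poincar\'e constant of the dynamics, suitably normalized, satisfies $C(G)\le 1+(1+\lambda)\,C(G-v)$ for every vertex~$v$ of every graph~$G$. This takes the place of the multicommodity flows, canonical paths, and block factorizations used in earlier proofs, and gives the explicit bound $O(n^{2+(t+1)\log_2(1+\lambda)})$. The same observation handles the seven other chains studied by Eppstein and Frishberg. For $b$-edge covers it improves their bound from $n^{O(t^2)}$ to $n^{O(t)}$.
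\end{abstract}

\section{Introduction}

The \emph{hardcore model} with parameter $\lambda>0$ gives each independent set $S$ of a graph a probability proportional to $\lambda^{|S|}$. Its \emph{Glauber dynamics} is the Markov chain that repeatedly picks a random vertex and decides afresh whether that vertex belongs to the set. On general graphs this chain can take exponential time to converge. Eppstein and Frishberg~\cite{EF} proved that on graphs of bounded treewidth it takes polynomial time, for every fixed~$\lambda$ and with no restriction on the degrees. They also treated chains on colorings, dominating sets, and several other structures.

\subsection{Our contribution}

We prove their hardcore theorem by comparing the chain on $G$ with the chain on $G-v$. The comparison is a few lines long and uses no property of $G$ or $v$. The rest of the argument consists of three standard facts: a spectral gap bounds the mixing time, variance tensorizes over products, and graphs of small treewidth have small separators. We derive the forms we need, quoting only the textbook bound on mixing time in terms of eigenvalues.

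\subsection{Main results}

Throughout, $G$ is a simple graph with $n$ vertices, treewidth at most $t$ (where $t\ge1$), and maximum degree at most~$\Delta$. Definitions are in Section~\ref{sec:prelim} and Appendix~\ref{sec:defs}. The main theorem is the following.

\begin{theorem}\label{thm:main}
For every fixed $\lambda>0$, the hardcore Glauber dynamics on $G$ has mixing time $n^{O(t)}$. More precisely, with an implied constant depending only on $\lambda$,
\[
\tau(\varepsilon)=O\Bigl(n^{1+(t+1)\log_2(1+\lambda)}\,\bigl(n+\ln(1/\varepsilon)\bigr)\Bigr).
\]
\end{theorem}

For $\lambda=1$ and $\varepsilon=1/4$ this is $O(n^{t+3})$, where the bound in~\cite{EF} is $O(n^{2t+9})$. The method also gives the other three theorems of~\cite{EF}. In these, the constant in the exponent depends on the parameters declared fixed.

\begin{theorem}\label{thm:col}
For fixed $q\ge\Delta+2$, the Glauber dynamics on $q$-colorings of $G$ has mixing time $n^{O(t)}$. For fixed $q$ and $\lambda>0$, and arbitrary $\Delta$, so does the dynamics on partial $q$-colorings.
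\end{theorem}

\begin{theorem}\label{thm:dom}
For fixed $\lambda>0$ and bounded $b$, the Glauber dynamics on dominating sets and on $b$-edge covers of $G$ have mixing time $n^{O(t)}$. If $\Delta$ is also fixed, so does the dynamics on $b$-matchings.
\end{theorem}

\begin{theorem}\label{thm:max}
For fixed $\Delta$, the chains of~\cite{EF} on maximal independent sets and on maximal $b$-matchings of $G$ converge to the uniform distribution with mixing time $n^{O(t)}$.
\end{theorem}

\subsection{The framework: deleting a vertex}

Every independent set of $G$ is at most one move away from an independent set of $G-v$: drop~$v$. This map increases the weight sitting on any one set by a factor of at most $1+\lambda$. So a function that changes little across moves, and is nearly constant on the independent sets of $G-v$, is nearly constant on those of $G$. Quantitatively, deleting a vertex costs a factor $1+\lambda$, while passing to connected components costs nothing. Since $t+1$ deletions suffice to halve the size of the components, the total cost is about $(1+\lambda)^{(t+1)\log_2 n}$.

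\subsection{Earlier proofs and prior work on the hardcore model}

We know of three earlier proofs of the $n^{O(t)}$ bound. Eppstein and Frishberg~\cite{EF} sort the independent sets into classes by their intersection with a separator, and recursively route a multicommodity flow through a hierarchy of these classes. Their method is related to the projection-restriction technique of Jerrum, Son, Tetali, and Vigoda~\cite{JSTV}, who treated regular trees.

Chen~\cite{Chen} gave a simpler proof, which is the closest to ours in that it also propagates a variance inequality down a separator decomposition. Its inductive step needs two estimates under arbitrary boundary conditions. One factorizes the variance between the separator and the remaining vertices, and the other factorizes it within the separator. They come from general lemmas on dependent random variables, proved by the spectral independence method~\cite[Lemmas~3.4 and~3.6]{Chen}.

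Marin~\cite{Marin} gave a proof by canonical paths. It passes to a path decomposition of width $O(t\log n)$, constructs a path between every two independent sets, and bounds the weight of the pairs using each transition. Related path arguments are due to Bordewich and Kang~\cite{BK} and to Dyer, Greenhill, and M\"uller~\cite{DGM}.

We take the recursion on separators and products from~\cite{EF,Chen}. The idea of dropping the separator's vertices appears in the flows of~\cite{EF} and the paths of~\cite{Marin}. Comparing two measures by writing variance as a minimum over constants is a standard device, familiar from the perturbation argument of Holley and Stroock~\cite{HS}. Efthymiou, Hayes, \v{S}tefankovi\v{c}, and Vigoda~\cite{EHSV} also remove one vertex at a time: they average out a leaf of a tree and adjust the parameter at its neighbor. For $\lambda<1.1$ their more delicate induction gives the optimal relaxation time on trees, which ours does not.

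What we add is the inductive step, Lemma~\ref{lem:delete}. It never examines the chain on the sets that contain~$v$. Consequently there are no classes to connect, no conditional distributions to compare, and no pairs of states to route between.

\subsection{Paper organization}

Section~\ref{sec:prelim} gives background, and Section~\ref{sec:proof} proves Theorem~\ref{thm:main} in full. Appendix~\ref{sec:discussion} discusses the method. Appendices~\ref{sec:defs} and~\ref{sec:other} define the other chains and prove Theorems~\ref{thm:col}--\ref{thm:max}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Glauber dynamics}

\begin{definition}\label{def:glauber}
From an independent set $S$, the \emph{hardcore Glauber dynamics} picks a vertex $v$ uniformly at random. It proposes $S\cup\{v\}$ with probability $\lambda/(1+\lambda)$, and $S\setminus\{v\}$ otherwise. It moves to the proposed set if that set is independent, and stays at $S$ if not.
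\end{definition}

The \emph{Glauber graph} $\M(G)$ has the independent sets of $G$ as its states, two of them being adjacent when they differ in one vertex. We give $S$ the weight $w(S)=\lambda^{|S|}$. The dynamics is reversible with respect to the distribution $\pi$ proportional to~$w$.

\subsection{Mixing time}

The \emph{mixing time} $\tau(\varepsilon)$ is the least number of steps after which, from every initial state, the chain is within total variation distance $\varepsilon$ of~$\pi$. By default $\varepsilon=1/4$.

\begin{definition}
Let $\M$ be a graph on a finite nonempty set $\Omega$ of states with positive weights~$w$. For $f:\Omega\to\mathbb{R}$, put $\|f\|^2=\sum_x w(x)f(x)^2$ and
\[
\V(f)=\min_{a\in\mathbb{R}}\|f-a\|^2,\qquad
\D(f)=\sum_{xy\in E(\M)}\max\{w(x),w(y)\}\,\bigl(f(x)-f(y)\bigr)^2 .
\]
The \emph{Poincar\'e constant} $C(\M)$ is the least $C\ge0$ such that $\V(f)\le C\,\D(f)$ for all $f$, or $\infty$ if there is none. We write $C(G)$ for $C(\M(G))$.
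\end{definition}

A graph with one state has $C=0$, and a connected graph, such as $\M(G)$, has $C<\infty$. Rescaling the weights does not change $C$. When they sum to one, $\V$ is the variance.

\begin{lemma}\label{lem:mix}
Suppose $C(\M)<\infty$. Let $P$ be a Markov chain on $\Omega$, reversible with respect to $\pi\propto w$, with $P(x,y)\ge p>0$ whenever $x$ and $y$ are equal or adjacent. Then, with $\pi_{\min}=\min_x\pi(x)$,
\[
\tau(\varepsilon)\le\Bigl\lceil\frac{1+C(\M)}{p}\,\ln\frac1{\varepsilon\,\pi_{\min}}\Bigr\rceil .
\]
\end{lemma}

\begin{proof}
If all eigenvalues of a reversible chain, other than a simple eigenvalue $1$, have absolute value at most $1-\gamma$, then $\tau(\varepsilon)\le\lceil\gamma^{-1}\ln(1/(\varepsilon\pi_{\min}))\rceil$~\cite[Theorem~12.3]{LPW}. We check this hypothesis for $\gamma=p/(1+C(\M))$. Scale so that $w=\pi$. By reversibility,
\[
\langle f,(I-P)f\rangle_\pi=\sum_{\{x,y\}}\pi(x)P(x,y)\bigl(f(x)-f(y)\bigr)^2\ge p\,\D(f)\ge\gamma\Var_\pi f,
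\]
so the second eigenvalue is at most $1-\gamma$. The matrix $P-pI$ is nonnegative with row sums $1-p$, so every eigenvalue of $P$ is at least $-1+2p\ge-1+\gamma$.
\end{proof}

\subsection{Treewidth and vertex separators}

A \emph{tree decomposition} of $G$ is a tree whose nodes carry subsets of $V(G)$, called \emph{bags}, such that each edge lies inside a bag and the bags containing any given vertex form a nonempty subtree. The graph has \emph{treewidth} at most $t$ if it has a decomposition with bags of size at most $t+1$. This property passes to subgraphs. The next lemma is classical~\cite{RS}.

\begin{lemma}\label{lem:sep}
There is a set $X$ of at most $t+1$ vertices such that each component of $G-X$ has at most $n/2$ vertices.
\end{lemma}

\begin{proof}
Root the decomposition. Take a deepest node whose subtree's bags together cover more than $n/2$ vertices, and let $X$ be its bag. A component of $G-X$ either avoids all of those vertices, or is covered by the bags in the subtree of a single child.
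\end{proof}

\section{All $\lambda>0$: Bounded treewidth and arbitrary degree}\label{sec:proof}

\subsection{Deleting a vertex}

\begin{lemma}\label{lem:delete}
For every graph $G$ and every vertex $v$ of $G$,
\[
C(G)\le 1+(1+\lambda)\,C(G-v).
\]
\end{lemma}

\begin{proof}
Fix $f$. The sets avoiding $v$ form the subgraph $\M(G-v)$ of $\M(G)$. Write $\D(f)=D_0+D_1$, where $D_0$ is the contribution of the edges of this subgraph. By the definition of $C(G-v)$, there is a number $a$ with
\[
\sum_{T\not\ni v}w(T)\bigl(f(T)-a\bigr)^2\le C(G-v)\,D_0 .
\]
Let $g(S)=f(S\setminus\{v\})$. Then
\[
\|f-g\|^2\le D_1\qquad\text{and}\qquad\|g-a\|^2\le(1+\lambda)\,C(G-v)\,D_0 .
\]
The first inequality holds because each $S\ni v$ has its own edge to $S\setminus\{v\}$, counted in $D_1$. The second holds because $S\setminus\{v\}=T$ only for $S=T$ and possibly $S=T\cup\{v\}$, whose total weight is at most $(1+\lambda)w(T)$. By the triangle and Cauchy--Schwarz inequalities,
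\[
\V(f)\le\|f-a\|^2\le\Bigl(\sqrt{D_1}+\sqrt{(1+\lambda)\,C(G-v)\,D_0}\Bigr)^2\le\bigl(1+(1+\lambda)\,C(G-v)\bigr)\,\D(f).\qedhere
\]
\end{proof}

\subsection{Passing to components}

The \emph{Cartesian product} $\M_1\Box\M_2$ has states $(x,y)$ of weight $w_1(x)w_2(y)$. Each of its edges moves one coordinate along an edge of the corresponding factor. If $G$ is the disjoint union of $G_1$ and $G_2$, then $\M(G)=\M(G_1)\Box\M(G_2)$. The following is the usual tensorization of variance.

\begin{lemma}\label{lem:product}
$C(\M_1\Box\M_2)\le\max\{C(\M_1),C(\M_2)\}$.
\end{lemma}

\begin{proof}
Scale $w_1$ and $w_2$ to be probability distributions, and call the maximum~$C$. By the law of total variance and the convexity of variance,
\begin{align*}
\Var f=\E_y\Var_x f+\Var_y\E_x f&\le\E_y\Var_x f+\E_x\Var_y f\\
&\le C\,\E_y\D\bigl(f(\cdot,y)\bigr)+C\,\E_x\D\bigl(f(x,\cdot)\bigr)=C\,\D(f).\qedhere
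\end{align*}
\end{proof}

\subsection{Rapid mixing for the hardcore Glauber dynamics}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $\Phi(G)=1+\lambda\,C(G)$, so that Lemma~\ref{lem:delete} reads $\Phi(G)\le(1+\lambda)\,\Phi(G-v)$. Let $\alpha=(t+1)\log_2(1+\lambda)$. We show by induction on $n\ge1$ that
\[
\Phi(G)\le(1+\lambda)\,n^{\alpha}.
\]
The graph with no vertices has $\Phi=1$, which gives the case $n=1$. For $n\ge2$, take $X$ from Lemma~\ref{lem:sep}. Lemma~\ref{lem:product} and induction give $\Phi(G-X)\le(1+\lambda)(n/2)^\alpha$, and this also holds if $G-X$ has no vertices. Restoring the vertices of $X$ one at a time multiplies $\Phi$ by at most $(1+\lambda)^{t+1}=2^\alpha$, which completes the induction.

Now let $\hat\lambda=\max\{\lambda,1/\lambda\}$. The theorem follows from Lemma~\ref{lem:mix} with
\[
p=\frac1{(1+\hat\lambda)\,n},\qquad \pi_{\min}\ge(1+\hat\lambda)^{-n},\qquad 1+C(G)\le\hat\lambda\,\Phi(G)\le\hat\lambda(1+\lambda)\,n^\alpha.\qedhere
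\]
\end{proof}

\appendix

\section{Discussion of method and open questions}\label{sec:discussion}

\subsection{Sharpness of the deletion lemma}

The factor $1+\lambda$ in Lemma~\ref{lem:delete} is best possible. On $K_{d,d}$, let $f$ be $1$ on the nonempty subsets of one side, $-1$ on those of the other, and $0$ on the empty set. Then $\V(f)=2((1+\lambda)^d-1)$ and $\D(f)=2d\max\{1,\lambda\}$. If the lemma held with a factor $K$, deleting one side and applying Lemma~\ref{lem:product} would give $C(K_{d,d})\le1+K+\dots+K^d$. Letting $d$ grow forces $K\ge1+\lambda$.

\subsection{Further discussion of prior work}

Colorings of bounded-treewidth graphs were also treated by Heinrich~\cite{Heinrich} and Chen~\cite{Chen}. Some of the chains in Theorems~\ref{thm:col} and~\ref{thm:dom} are now known, by deeper methods, to mix rapidly with no assumption on treewidth. See Chen and Gu~\cite{CG} for $b$-matchings and $b$-edge covers in bounded-degree graphs, and the recent preprint of Mizgerd~\cite{Mizgerd} for colorings with $q\ge\Delta+2$. We include these cases to show that one argument covers all eight chains of~\cite{EF}.

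\subsection{Open questions}

Eppstein and Frishberg ask whether the treewidth can be removed from the exponent of~$n$. Our argument does not answer this. Nor do we determine the best exponent: although each deletion can cost $1+\lambda$, we have not shown that a single graph incurs the full cost at every level of the recursion.

\section{Additional chain definitions}\label{sec:defs}

The following chains are those of~\cite{EF}. Here $b$ assigns a nonnegative integer to each vertex, and ``bounded $b$'' means $b(v)\le b_0$ for a fixed~$b_0$. We write $N(v)$ for the set of neighbors of $v$, and $N[v]=N(v)\cup\{v\}$.

\paragraph{Dominating sets, $b$-matchings, and $b$-edge covers.}
A vertex set is \emph{dominating} if it meets every $N[v]$. An edge set is a \emph{$b$-matching} if it has at most $b(v)$ edges at each $v$, and a \emph{$b$-edge cover} if it has at least $b(v)$. For covers we assume $b(v)\le\deg v$, so that one exists. The weight of $S$ is $\lambda^{|S|}$. The chain is that of Definition~\ref{def:glauber}, picking an edge instead of a vertex where appropriate, and rejecting invalid proposals.

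\paragraph{Colorings.}
Proper $q$-colorings have weight one. The chain picks a vertex and a new color uniformly, and recolors with probability $1/2$ if the result is proper. A \emph{partial} $q$-coloring properly colors some subset of the vertices, and has weight $\lambda^j$ if $j$ vertices are colored. Its chain picks uniformly a vertex and one of $q+1$ options, a color or ``uncolored.'' It applies a color, if proper, with probability $\lambda/(1+\lambda)$, and uncolors with probability $1/(1+\lambda)$.

For these five chains, two states are adjacent in the Glauber graph when they differ at exactly one vertex or edge.

\paragraph{Maximal independent sets and maximal $b$-matchings.}
All weights are one. For a maximal independent set, a \emph{move at $v$} inserts an absent vertex $v$, removes its neighbors, and then inserts vertices until the set is maximal. A vertex inserted in the last stage was previously blocked by a removed vertex. So all changes lie within distance two of~$v$.

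For a maximal $b$-matching, a \emph{move at $uv$} inserts an absent edge $uv$ with $b(u),b(v)\ge1$, removes one other edge at each endpoint whose bound is exceeded, and then inserts edges until the $b$-matching is maximal. For the same reason, every changed edge has an endpoint in $N(u)\cup N(v)$.

In both cases, then, the moves at a given vertex or edge change only a fixed set of at most $k=2\Delta^2+1$ elements. Two states are adjacent when a move takes one to the other, so the Glauber graph has maximum degree $\Delta_\M\le2^kn^2$. The chain goes to each neighbor with probability $1/(2\Delta_\M)$, and otherwise stays put.

\medskip
Each of the seven chains is reversible with respect to its weights. With the parameters fixed as in Theorems~\ref{thm:col}--\ref{thm:max}, the quantities $1/p$ and $\ln(1/\pi_{\min})$ in Lemma~\ref{lem:mix} are $O(n^2)$. It therefore suffices to prove $C(\M)\le n^{O(t)}$ for each Glauber graph~$\M$.

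\section{Application of the framework beyond independent sets}\label{sec:other}

\subsection{Abstraction into framework conditions}

We first record what the proof of Lemma~\ref{lem:delete} used about the map $S\mapsto S\setminus\{v\}$.

\begin{definition}
Let $\M'$ be a subgraph of $\M$ with state set $\Omega'$ and the inherited weights, and let $K\ge1$. A \emph{$K$-retraction} onto $\M'$ is a map $r:\Omega\to\Omega'$ that fixes each state of $\Omega'$, sends each other state to one of its neighbors, and satisfies $\sum_{x:\,r(x)=y}w(x)\le Kw(y)$ for all $y\in\Omega'$.
\end{definition}

\begin{lemma}\label{lem:retract}
If $\M$ has a $K$-retraction onto $\M'$, then $C(\M)\le1+K\,C(\M')$.
\end{lemma}

\begin{proof}
Assume $C(\M')<\infty$ and fix $f$. Write $\D(f)=D_0+D_1$, where $D_0$ comes from the edges of $\M'$. Choose $a$ with $\sum_{y\in\Omega'}w(y)(f(y)-a)^2\le C(\M')D_0$. The edges $\{x,r(x)\}$ with $x\notin\Omega'$ are distinct and lie outside $\M'$, so $\|f-f\circ r\|^2\le D_1$. The weight condition gives $\|f\circ r-a\|^2\le K\,C(\M')D_0$. The triangle and Cauchy--Schwarz inequalities give $\|f-a\|^2\le(1+K\,C(\M'))\,\D(f)$.
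\end{proof}

An \emph{instance} is a graph, possibly with extra data such as color lists, together with its Glauber graph. We identify Glauber graphs that agree up to isomorphism and rescaling of weights. Consider a family of instances satisfying the following conditions, for constants $K$ and~$\ell$.
\begin{enumerate}
\item\label{c:base} An instance on the graph with no vertices has Poincar\'e constant at most $1$.
\item\label{c:prod} The Glauber graph of an instance on a disconnected graph is the Cartesian product of Glauber graphs of instances on its components.
\item\label{c:del} For each instance on a graph $G$ and each vertex $v$, at most $\ell$ successive $K$-retractions lead to the Glauber graph of an instance on a subgraph of $G-v$.
\end{enumerate}

\begin{lemma}\label{lem:framework}
In such a family, an instance on a graph $G$ with $n\ge1$ vertices and treewidth at most $t$ satisfies $1+C(\M)\le2(2n)^\beta$, where $\beta=(t+1)\,\ell\log_2(K+1)$.
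\end{lemma}

\begin{proof}
Use induction on $n$. Take $X$ from Lemma~\ref{lem:sep}, and apply Condition~\ref{c:del} in turn to each vertex of $X$ that is still present. After at most $(t+1)\ell$ retractions we reach an instance on a subgraph of $G-X$. That instance has $1+C\le2n^\beta$, by Condition~\ref{c:base} if it has no vertices, and by Condition~\ref{c:prod}, Lemma~\ref{lem:product}, and induction otherwise. By Lemma~\ref{lem:retract}, undoing one retraction multiplies $1+C$ by at most $K+1$. Undoing all of them multiplies it by at most~$2^\beta$.
\end{proof}

\subsection{Verification of conditions}

Conditions~\ref{c:base} and~\ref{c:prod} are immediate for every family below except $b$-edge covers: the graph with no vertices has one state, and each constraint and each move involves a single component. We check Condition~\ref{c:del}, and for covers the other two as well. Each theorem then follows from Lemmas~\ref{lem:framework} and~\ref{lem:mix}.

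\begin{proof}[Proof of Theorem~\ref{thm:col}]
\emph{Partial $q$-colorings.} Uncoloring $v$ is a $(1+q\lambda)$-retraction onto the partial colorings of $G-v$.

\emph{$q$-colorings.} As in~\cite{EF}, let an instance give each vertex $u$ a list $L(u)\subseteq\{1,\dots,q\}$ of at least $\deg u+2$ permitted colors. Fix $c\in L(v)$. For each neighbor $u$ of $v$ in turn, retract onto the remaining colorings in which $u$ avoids $c$: if $u$ has color $c$, give it the least other color of $L(u)$ that none of its neighbors has. Each of these maps is at most two-to-one. Then recolor $v$ with $c$, a map that is at most $q$-to-one. What remains are the colorings of $G-v$ with $c$ removed from the lists of $N(v)$. This is an instance, since each shortened list belongs to a vertex that lost a neighbor. So we may take $K=q$ and $\ell=\Delta+1\le q$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dom}]
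\emph{Dominating sets.} Let an instance specify a set $R\subseteq V(G)$, initially $V(G)$. Its states are the vertex sets meeting $N[u]$ for every $u\in R$. The map $S\mapsto S\cup\{v\}$ is a $(1+1/\lambda)$-retraction onto the states containing~$v$. Omitting $v$ identifies these with the states of the instance $(G-v,\,R\setminus N[v])$.

\emph{$b$-matchings.} Apply $S\mapsto S\setminus\{e\}$ for each edge $e$ at $v$ in turn. These are at most $\Delta$ retractions with $K=1+\lambda$, and they lead to the $b$-matchings of $G-v$.

\emph{$b$-edge covers.} Allow an instance to have, besides the edges of its graph, \emph{dangling} edges with one endpoint or none. These may be selected like any others. We require that $b(u)\le b_0$ and that there be at least $b(u)$ edges at each vertex~$u$. With no vertices, the Glauber graph is a product of two-state graphs. Each of these retracts onto one state, so Lemmas~\ref{lem:retract} and~\ref{lem:product} give Condition~\ref{c:base}. For Condition~\ref{c:prod}, assign each dangling edge to the component of its endpoint, or to an arbitrary component if it has none.

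For Condition~\ref{c:del}, as long as $b(v)>0$, pick an edge $e$ at $v$ and apply the $(1+1/\lambda)$-retraction $S\mapsto S\cup\{e\}$. The covers containing $e$ correspond to those of the instance in which $e$ is removed and each positive value of $b$ at an endpoint of $e$ is lowered by one. After at most $b_0$ steps we have $b(v)=0$, so $v$ imposes no constraint. Erasing $v$ and leaving its remaining edges dangling then does not change the Glauber graph.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:max}]
Let $k=2\Delta^2+1$, as in Appendix~\ref{sec:defs}.

\emph{Maximal independent sets.} The maximal independent sets containing $v$ are exactly the sets $T\cup\{v\}$ with $T$ a maximal independent set of $G-N[v]$. A move in $G-N[v]$ remains a move when $v$ is added to both sets. Hence the Glauber graph of $G-N[v]$ is a subgraph of that of~$G$. Send each state not containing $v$ into this subgraph by some move at~$v$. This changes only a fixed set of at most $k$ vertices, so it is a $2^k$-retraction.

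\emph{Maximal $b$-matchings.} Treat each edge $e=uv$ at $v$ in turn. If $b(u)=0$ or $b(v)=0$, deleting $e$ does not change the Glauber graph. Otherwise let $b'$ be $b$ lowered by one at $u$ and at~$v$. The states containing $e$ are exactly the sets $T\cup\{e\}$ with $T$ a maximal $b'$-matching of $G-e$, and moves of that instance remain moves when $e$ is added. Sending each other state to one of these by some move at $e$ is a $2^k$-retraction. After at most $\Delta$ steps, $v$ is isolated and can be erased.
\end{proof}

\end{document}
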